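# The Exact Price of an Unknown Channel in Delay-Constrained Federated Learning with Large Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In wireless federated learning (FL), a client must deliver an $m$-dimensional update in $n$ channel uses, often without knowing its signal-to-noise ratio (SNR) $s$. A digital client then trades quantization error (QE) against transmission outage (TO). We ask how much of this loss is unavoidable when arbitrary encoders are allowed, and answer the question for large models, where $\beta=n/m$ is small. Our main result is an outer bound for sending a Gaussian vector with bandwidth compression, valid for every code and blocklength. It shows that every code loses a factor of at least $e^{1-10\sqrt\beta}$ in $1+s$, at its worst SNR, against a client that knows the channel. A random polynomial code loses at most a factor $e$. The price of an unknown channel therefore tends to exactly $10\log_{10}e\approx4.34$ dB as $\beta\to0$. In this limit the rate curve $\ln(1+s)-s/(1+s)$ is achievable at all SNRs at once, and it cannot be raised at one SNR without being lowered at another. The same curve gives the least variance of unbiased aggregation under widely spread shadowing.

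**Keywords**— Federated learning, transmission outage, quantization error, joint source-channel coding, bandwidth compression.

## 1 Introduction

A deadline on the uplink ties the accuracy of a model update to its reliability. Wang, Xu, Shi and Chang [1] studied this coupling for FL over shadowed links without channel state information at the transmitter (CSIT). They showed that unequal outage probabilities bias the learned model, and they allocated bandwidth and bits to minimize QE at a common outage level.

That design keeps the digital architecture fixed: each update is quantized, and is then either decoded or lost. A more basic question is how much accuracy the unknown channel itself costs, whatever the client transmits. For a Gaussian update this is the problem of broadcasting a Gaussian source to receivers of all SNRs. Large models and short deadlines put it in the regime of strong *bandwidth compression*, $n\ll m$.

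### 1.1 Related Works

For $n=m$, uncoded transmission is optimal at every SNR [2]. For $n<m$, known constructions include space-filling curves [3], hybrid digital-analog codes [4, 5] and layered digital codes. Tian, Diggavi and Shamai [6] proved that layering is approximately optimal, with a gap that grows with the number of receivers.

The standard converses are due to Reznic, Feder and Zamir [7] and to [6]. They use noisy copies of the source as auxiliary variables and are effective for $n>m$. Under compression they do not improve on Shannon's point-to-point bound [8]. The same obstacle is reported for binary sources in [9]. Thus these bounds do not show that an unknown channel costs anything when $n<m$.

Our converse combines two other tools. One is the concavity of mutual information in a matrix SNR [10, 11], which we sharpen in the manner of Costa's entropy power inequality [12]. The other is the dimensional evolution variational inequality of optimal transport [13]. Bounds of a similar integral type for Gaussian processes appear in [14].

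### 1.2 Contributions

1. **An outer bound for all codes:** Theorem 1 bounds the distortion profile of any code with $n\le m$. It assumes nothing about the input distribution or the encoder beyond the power constraint.
2. **The exact price:** The minimax loss lies between $1-10\sqrt\beta$ and $1$ in logarithmic SNR (Corollary 1 and Theorem 2). As $\beta\to0$, the whole loss curve $s/(1+s)$ is Pareto optimal (Corollary 2).
3. **Limits of aggregation:** Theorem 3 determines the least variance of an unbiased large-model uplink, up to a term that vanishes as the shadowing spreads. The resulting FL algorithm has no outage bias.

**Synopsis:** Section 2 gives the model. Section 3 states the converse. Section 4 presents the matching code and applies both results to FL. Section 5 concludes, and the appendices contain the proofs.

## 2 System model

### 2.1 Federated Learning Algorithm

A server minimizes $F(\mathbf w)=\sum_{i=1}^Np_iF_i(\mathbf w)$ over $\mathbb R^m$. In each round it draws $K$ clients independently from $\{p_i\}$ and broadcasts the model without error. The selected clients return stochastic gradients on separate frequency bands. The server averages its estimates of them and takes a gradient step.

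### 2.2 Delay-Constrained Transmission

A client with bandwidth $W$ and deadline $\tau_{\max}$ has $n=2W\tau_{\max}$ real channel uses. We assume $\beta=n/m\le1$. After normalization it sends $X\in\mathbb R^n$ with $\|X\|^2\le n$, and the server observes

$$Y_s=sX+B_s,\qquad B_s\sim\mathcal N(0,sI_n).\tag{1}$$

The SNR $s$ is known to the server only. To compare SNRs, we take $(B_s)$ to be a Brownian motion independent of everything else.

A *code* is any randomized map from $(S,\Omega)$ to $X$, where $S\sim\mathcal N(0,I_m)$ and $\Omega$ is shared randomness independent of $S$. Section 4.2 passes between Gaussian sources and arbitrary updates. The best decoder and its distortion are

$$\hat S_s=\mathbb E[S\mid Y_s,\Omega],\qquad D(s)=\tfrac1m\mathbb E\|S-\hat S_s\|^2 .$$

Since $Y_s$ is a sufficient statistic for the path up to time $s$, $(\hat S_s)$ is a martingale and $D$ is nonincreasing. We write $\operatorname{mmse}(V\mid Y)=\mathbb E\|V-\mathbb E[V\mid Y]\|^2$, and use $\wedge,\vee$ for minimum and maximum.

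### 2.3 The Price of an Unknown Channel

Shannon's bound is $D(s)\ge D^*(s)\triangleq(1+s)^{-\beta}$, and a client that knows $s$ can approach it. Define the *rate* and the *loss* of a code by

$$R(s)=-\beta^{-1}\ln D(s),\qquad \Gamma(s)=\ln(1+s)-R(s)\in[0,\ln(1+s)].\tag{2}$$

The code performs like an informed client whose value of $1+s$ is divided by $e^{\Gamma(s)}$. For a sequence of codes, put $\Gamma_\infty(s)=\limsup_k\Gamma_k(s)$. The *price* is

$$\Gamma^\star(\beta)=\inf\ \sup_{s>0}\Gamma_\infty(s),$$

where the infimum is over sequences with $n_k/m_k\to\beta$. Two functions will recur:

$$\rho(s)=\frac s{1+s},\qquad R_0(s)=\ln(1+s)-\rho(s).$$

**Remark 1.** The loss of layered digital transmission is unbounded. For SNRs $s_1<\dots<s_J$ and $s_{J+1}=\infty$, such schemes satisfy $\sum_j(s_j^{-1}-s_{j+1}^{-1})e^{R(s_j)}\le1+s_1^{-1}$ [6, Eq. (13)]. Taking $s_j=2^{j-1}$ gives $\max_j\Gamma(s_j)\ge\ln(J/4)$.

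## 3 Performance analysis

### 3.1 Assumptions

We test a code against an SNR law $\nu$. Let $\Psi(r)=\nu((r,\infty))$, the probability that a digital packet designed for SNR $r$ escapes outage. Averages over $s\sim\nu$ are denoted by $\mathbb E_\nu$.

**Assumption 1.** We have $\mathbb E_\nu\ln(1+s)<\infty$ and $\nu(ds)=h(s)\Psi(s)\,ds/s$ on $(0,\infty)$, where $0\le h\le\theta\le1/10$.

Here $h$ is the hazard rate of $\ln s$, so small $\theta$ means widely spread SNR. The assumption implies $\Psi>0$. Define

$$\tilde h(r)=\int_0^\infty\Big(\frac{s\wedge r}{s\vee r}\Big)^{2/5}h(s)\frac{ds}s\le5\theta,\qquad \bar D(r)=\frac{2}{\Psi(r)^2}\int_r^\infty D\Psi\,d\nu .\tag{3}$$

Thus $\bar D(r)$ is the mean of $D(s\wedge s')$ for two independent SNRs conditioned to exceed $r$. Finally, let

$$f(s)=\ln(1+s)-\tfrac2nI(X;Y_s\mid\Omega).\tag{4}$$

The I-MMSE formula [15] and the linear estimation bound $\operatorname{mmse}(X\mid Y_s,\Omega)\le n/(1+s)$ give

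$$f(0)=0,\qquad f'\ge0,\qquad \tfrac sn\operatorname{mmse}(X\mid Y_s,\Omega)=\rho(s)-sf'(s).\tag{5}$$

### 3.2 Theoretical results

We need two lemmas. In both, $V\in\mathbb R^m$ has finite moments of all orders, and $Z\sim\mathcal N(0,I_m)$ is independent of all other variables. Put $J(\sigma)=I(V;V+\sigma Z\mid\Omega)$.

**Lemma 1.** *Let $(V,X,\Omega)$ be independent of the channel noise, and let $n\le m$. For all $r,\sigma>0$,*

$$J(\sigma)\le I(X;Y_r\mid\Omega)+\frac m2\ln\Big(1+\frac{\operatorname{mmse}(V\mid Y_r,\Omega)}{m\sigma^2}-\frac{r\operatorname{mmse}(X\mid Y_r,\Omega)}m\Big).\tag{6}$$

Without its negative term, (6) is the usual maximum entropy bound. The negative term is the source of the 4.34 dB.

**Lemma 2.** *Let $V$ be jointly distributed with $(S,\Omega)$, and let $\mathbb E\|V\|^2\le m(1-\sigma_0^2)$. Then*

$$1-\tfrac1m\mathbb E[S\cdot V]\ge\int_0^{\sigma_0}e^{-J(\sigma)/m}\,d\sigma.\tag{7}$$

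*Proof:* See Appendix A for both lemmas. ∎

**Theorem 1.** *Let Assumption 1 hold. Every code with $n\le m$ satisfies*

$$\mathbb E_\nu[D\Gamma]\ \ge\ \underbrace{\mathbb E_\nu[\rho\bar D]}_{\rm(a)}+\underbrace{\tfrac45\mathbb E_\nu[Df]}_{\rm(b)}-\underbrace{5\,\mathbb E_\nu\big[\tilde hD(\Gamma+\ln2)\big]}_{\rm(c)}.\tag{8}$$

*Proof:* We average the decoders of all SNRs into one function $V$ of $(X,\Omega)$. If the code is good, $V$ is well correlated with $S$, so Lemma 2 forces $J$ to be large. Lemma 1 bounds $J(\sigma)$ from above, with a different SNR $r$ for each $\sigma$. See Appendix B. ∎

The three terms can be read as follows.

- Term (a) is the cost of the unknown channel. As $\beta\to0$, both $D$ and $\bar D$ tend to $1$, so it demands an average loss of $\mathbb E_\nu\rho$.
- Term (b) is an additional cost for inputs that do not use the full channel capacity. Since $f$ is nondecreasing, a deficit at one SNR is paid at all higher SNRs.
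- Term (c) is the allowance for knowing the SNR approximately. It is of order $\theta$.

**Corollary 1.** *Every sequence of codes with $n_k/m_k\to\beta\in(0,1]$ satisfies*

$$\limsup_{s\to\infty}\Gamma_\infty(s)\ge1-10\sqrt\beta .$$

**Corollary 2.** *If $n_k/m_k\to0$ and $\Gamma_\infty(s)\le\rho(s)$ for all $s>0$, then $\Gamma_\infty(s)=\rho(s)$ for all $s>0$.*

*Proof:* See Appendices B.3 and B.4. ∎

## 4 Uplink design

### 4.1 A Code That Meets the Bound

Let $\xi_\beta(x)=1-((1-x)e^x)^\beta$. The series of $1-(1-x)e^x=\sum_{p\ge2}(p-1)x^p/p!$ has nonnegative coefficients, and so does that of $1-(1-y)^\beta$ for $\beta\le1$. Hence $\xi_\beta(x)=\sum_{p\ge2}c_px^p$ with $c_p\ge0$ and $\sum_pc_p=1$. Fix $\delta\in(0,1)$ and a degree $d$, and set

$$\xi(x)=(1-\delta)\sum_{p=2}^dc_px^p,\qquad\tau=1-\xi(1)>0.$$

Let $G=(G_1,\dots,G_m)$ consist of independent centered Gaussian polynomials on $\mathbb R^n$ with $\mathbb E[G_j(x)G_j(x')]=\xi(x\cdot x'/n)$. In the *reference model*, $X$ is uniform on $\{\|x\|^2=n\}$, the variables $G,X,Z$ are independent, and

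$$\tilde S=G(X)+\sqrt\tau Z.\tag{9}$$

**Algorithm 1: Polynomial code with $\Omega=G$**

1. Draw $\tilde S$ from $S$ by an optimal quadratic coupling of $\mathcal N(0,I_m)$ with $P_{\tilde S\mid G}$.
2. Draw $X$ from the reference posterior $P_{X\mid\tilde S,G}$ and transmit it.
3. The server outputs $G(Y_s/(1+s))$.

**Theorem 2.** *Let $m\to\infty$ with $n/m\to\beta\in(0,1]$. If $\delta\to0$ and $d\to\infty$ slowly enough, then Algorithm 1 satisfies $D(s)\le e^{-\beta R_0(s)}+o(1)$, uniformly in $s$. Consequently,*

$$\boxed{\,1-10\sqrt\beta\ \le\ \Gamma^\star(\beta)\ \le\ 1\,.}\tag{10}$$

*Proof:* The lower bound in (10) is Corollary 1. For the rest, see Appendix C. ∎

Letting $\beta_k\to0$, with $m_k$ so large that the additive error is $o(\beta_k)$, gives codes with $\Gamma_\infty\le\rho$. By Corollary 2, the curve $R_0$ is therefore maximal among the rate curves achievable in this limit.

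**Remark 2.** Spin glass and random polynomial codes go back to [16, 17]. The function $\lim_{\beta\to0}\xi_\beta(x)/\beta=-\ln(1-x)-x$ is the known high-temperature threshold of spherical spin glasses [18]; see also [19]. Step 2 is a likelihood encoder [20].

### 4.2 Federated Learning without Outage

An *unbiased uplink* for the law $\nu$ uses shared randomness and the channel (1), with an independent $s\sim\nu$. For every $v\in\mathbb R^m$ with $\|v\|\le1$, it must give the server an estimate $\hat v$ with $\mathbb E\hat v=v$. Its variance is $\sup_v\mathbb E\|\hat v-v\|^2$. Let $\omega(m,n)$ be the infimum of these variances. With $n=\lceil\beta m\rceil$, define the large-model efficiency

$$\underline\eta=\liminf_{\beta\to0}\,\liminf_{m\to\infty}\frac{m}{n(1+\omega(m,n))},$$

and define $\overline\eta$ with upper limits.

**Theorem 3.** *If $\mathbb E_\nu\ln(1+s)<\infty$, then $\underline\eta\ge\mathbb E_\nu R_0$. Under Assumption 1,*

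$$\overline\eta\le\mathbb E_\nu R_0+43\theta.\tag{11}$$

*For log-normal shadowing, where $\ln s$ has standard deviation $\varsigma\to\infty$, (11) holds with $43\theta$ replaced by $O(\sqrt{\ln\varsigma}/\varsigma)$, uniformly in the path loss.*

*Proof:* See Appendix D. ∎

**Corollary 3.** *Let $F$ be $L$-smooth with $F(\mathbf w_0)-\inf F\le\Delta$. Let the stochastic gradients be unbiased with norm at most $g$. Suppose client $i$ sends its gradient, divided by $g$, over an unbiased uplink of variance $\omega_i$, with independent randomness in each transmission. A suitable constant step size gives*

$$\frac1M\sum_{t=0}^{M-1}\mathbb E\|\nabla F(\mathbf w_t)\|^2\le\frac{2L\Delta}M+2g\sqrt{\frac{2L\Delta\sum_ip_i(1+\omega_i)}{KM}}.$$

*Proof:* The aggregate is unbiased for $\nabla F$, with variance at most $\Lambda=g^2\sum_ip_i(1+\omega_i)/K$. For a step size $\gamma\le1/L$, the standard descent argument bounds the left side by $2\Delta/(\gamma M)+L\gamma\Lambda$. Take $\gamma=\min\{1/L,\sqrt{2\Delta/(L\Lambda M)}\}$. ∎

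The clients may have different fading laws, provided the server knows them. No bias term appears, and no outage probabilities have to be equalized.

## 5 Conclusion

For large models, the unavoidable worst-case cost of an unknown channel is 4.34 dB, or $\frac12\log_2e\approx0.72$ bit per real channel use. One code stays within this loss at all SNRs, and no digital, analog or hybrid code guarantees less.

The converse is sharp only in the limit. The lower bound in (10) is informative for $\beta<0.01$, and Theorem 3 does not determine the optimum for shadowing of a few decibels. The value of $\Gamma^\star(\beta)$ at fixed $\beta<1$ is not determined here. We also make no claim that Algorithm 1 can be run efficiently.

# Appendices

## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We use the following formulas [10, 11]. Let $T$ have finite moments of all orders, and let $H_\lambda=H_0+\lambda A$ be diagonal and nonnegative for $\lambda\in[0,1]$. Observe $H_\lambda^{1/2}T$ in standard Gaussian noise. Let $\psi(\lambda)$ be the mutual information and $\Sigma$ the posterior covariance of $T$. Then

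$$\psi'=\tfrac12\mathbb E\operatorname{tr}(A\Sigma),\qquad\psi''=-\tfrac12\mathbb E\operatorname{tr}(A\Sigma A\Sigma),\tag{12}$$

and $\psi,\psi'$ are continuous up to the endpoints.

Fix $\Omega$. Take $T=(V,X)$ and $H_\lambda=\operatorname{diag}(\lambda\sigma^{-2}I_m,(1-\lambda)rI_n)$. The matrix $C=\Sigma^{1/2}A\Sigma^{1/2}$ is a difference of positive semidefinite matrices of ranks at most $m$ and $n\le m$. It thus has at most $m$ eigenvalues of each sign.

Applying Cauchy–Schwarz to the eigenvalues with the sign of $\operatorname{tr}C$ gives $(\operatorname{tr}C)^2\le m\operatorname{tr}C^2$. By (12) and Jensen's inequality, $\psi''\le-2(\psi')^2/m$. Hence $e^{2\psi/m}$ is concave, and

$$e^{2\psi(1)/m}\le e^{2\psi(0)/m}\big(1+2\psi'(0)/m\big).$$

Its logarithm is (6) for fixed $\Omega$. Averaging over $\Omega$ and using the concavity of the logarithm completes the proof. ∎

### A.2 Proof of Lemma 2

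This is an integrated form of the inequality in [13]. We prove it by the transport method of [21].

Fix $\Omega$. Let $\mathcal M(\sigma)$ be the supremum of $\mathbb E[S'\cdot(V+\sigma Z)]$ over all standard Gaussian $S'$ coupled with $(V,Z)$. It is finite and convex on $\mathbb R$, and $\mathcal M(0)\ge\mathbb E[S\cdot V]$.

For $\sigma>0$, the vector $U=V+\sigma Z$ has a positive density $p_U$. By the theorems of Brenier and McCann [22, Theorems 2.12 and 4.8], the supremum is attained at $S'=\nabla\phi(U)$ with $\phi$ convex, and

$$p_U=(p_Z\circ\nabla\phi)\det\nabla^2\phi\quad\text{almost everywhere.}$$

So $\mathbb E\ln\det\nabla^2\phi(U)$ is the differential entropy of $Z$ minus that of $U$. This equals $-J(\sigma)-m\ln\sigma$.

The number $\mathbb E[\nabla\phi(U)\cdot Z]$ is a subgradient of $\mathcal M$ at $\sigma$. Moreover,

$$\mathbb E[\nabla\phi(U)\cdot Z]\overset{(a)}\ge\sigma\,\mathbb E\operatorname{tr}\nabla^2\phi(U)\overset{(b)}\ge m\,e^{-J(\sigma)/m}.$$

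Step (a) is Gaussian integration by parts, since the distributional Laplacian of a convex function dominates its pointwise Laplacian. Step (b) uses the arithmetic-geometric mean inequality and Jensen's inequality. Therefore

$$\mathcal M(0)+m\int_0^{\sigma_0}e^{-J(\sigma)/m}d\sigma\le\mathcal M(\sigma_0)\le\tfrac12\big(m+\mathbb E\|V\|^2+m\sigma_0^2\big).$$

Average over $\Omega$ and use the convexity of the exponential. The right side is then at most $m$. ∎

## B Proofs of Theorem 1 and its corollaries

### B.1 The averaged decoder

All conditional expectations in this subsection also condition on $\Omega$. Define

$$\tilde V=\int\hat S_s\,\nu(ds),\qquad\tilde V_r=\int\hat S_{s\wedge r}\,\nu(ds),\qquad V=\mathbb E[\tilde V\mid X],$$

$$\sigma(r)^2=\Psi(r)^2\bar D(r)=2\int_r^\infty D\Psi\,d\nu,\qquad\sigma_0=\sigma(0).$$

By Jensen's inequality, $V$ has moments of all orders. The martingale property gives $\mathbb E[\hat S_s\cdot\hat S_{s'}]=m(1-D(s\wedge s'))$, and hence

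$$\mathbb E\|\tilde V-\tilde V_r\|^2=m\big(\Psi(r)^2D(r)-\sigma(r)^2\big).\tag{13}$$

The channel noise is independent of $(S,X,\Omega)$, so $\mathbb E[\tilde V\mid S,X]=V$. Consequently

$$\mathbb E[S\cdot V]=m(1-\mathbb E_\nu D),\qquad\mathbb E\|V\|^2\le\mathbb E\|\tilde V\|^2=m(1-\sigma_0^2).\tag{14}$$

Lemma 1 requires a vector independent of the channel noise, which is why we use $V$ in place of $\tilde V$. The next lemma bounds the cost of this replacement.

**Lemma 3.** *There is a function $\mathcal E\ge0$ such that*

$$\operatorname{mmse}(V\mid Y_r,\Omega)\le m\big(\Psi(r)^2D(r)-\sigma(r)^2\big)+\Psi(r)^2\mathcal E(r),\tag{15}$$

$$\mathbb E_\nu\mathcal E\le5n\,\mathbb E_\nu\big[\tilde hD(\Gamma+\ln2)\big].\tag{16}$$

*Proof:* Put $N_s=\hat S_s-\mathbb E[\hat S_s\mid X]$ and $a(s)^2=\mathbb E\|N_s\|^2$.

*Step 1: Size of the decoder noise.* The observations $Y_s$ and $Y_{2s}-Y_s$ are i.i.d. given $X$. Let $\hat S'_s$ be the posterior mean based on the second. Both $\hat S_s$ and $\hat S'_s$ are at mean squared distance $m(D(s)-D(2s))$ from $\hat S_{2s}$. Hence

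$$a(s)^2=\tfrac12\mathbb E\|\hat S_s-\hat S_s'\|^2\le2m(D(s)-D(2s))\le2nD(s)(\Gamma(s)+\ln2).\tag{17}$$

The last step uses $1-x\le-\ln x$ and $D(2s)\ge D^*(2s)\ge2^{-\beta}D^*(s)$.

*Step 2: Decorrelation across SNRs.* Fix $r$ and let $\Pi=\mathbb E[\,\cdot\mid X,Y_r]$. Given $X$, the vector $N_s$ is a centered function of $B_s$. The coordinates of $B_s$ and $B_r$ have correlation $c(r,s)=\sqrt{(s\wedge r)/(s\vee r)}$. Expansion in Hermite polynomials therefore gives

$$\mathbb E\|\Pi N_s\|^2\le c(r,s)^2a(s)^2.\tag{18}$$

*Step 3: An estimator of $V$.* Given $Y_r$, the earlier path is a Brownian bridge independent of $X$. Thus $\Pi\tilde V_r$ depends only on $(Y_r,\Omega)$. Write

$$N_<=\int_0^rN_s\,d\nu,\qquad N_>=\int_r^\infty N_s\,d\nu,\qquad U=V-\mathbb E[\tilde V_r\mid X].$$

With $\Psi=\Psi(r)$,

$$V-\Pi\tilde V_r=U-(\Pi N_<+\Psi N_r),\qquad\tilde V-\tilde V_r=U+(N_>-\Psi N_r).$$

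Both terms in parentheses are centered given $X$, so they are orthogonal to $U$. Subtract the two mean squares and use $\Pi N_r=N_r$:

$$\mathbb E\|V-\Pi\tilde V_r\|^2-\mathbb E\|\tilde V-\tilde V_r\|^2=\mathbb E\|\Pi N_<\|^2+2\Psi\,\mathbb E\big[N_r\cdot\Pi(N_<+N_>)\big]-\mathbb E\|N_>\|^2.$$

Define $(\mathcal Ka)(r)=\int k(r,s)a(s)\nu(ds)$ with $k(r,s)=c(r,s)/\Psi(r)$. By (18) and Minkowski's inequality, the right side is at most $\Psi^2\mathcal E$, where $\mathcal E=(\mathcal Ka)^2+2a\,\mathcal Ka$. Together with (13), this proves (15).

*Step 4: Averaging.* Assumption 1 gives $\Psi(s)/\Psi(r)\le((s\vee r)/(s\wedge r))^{1/10}$. Therefore

$$\int k(r,s)\nu(ds)\le\tilde h(r)\le\tfrac12,\qquad\int k(r,s)\nu(dr)\le\tilde h(s).$$

From $2a(r)a(s)\le a(r)^2+a(s)^2$ we get $\mathbb E_\nu[2a\,\mathcal Ka]\le2\mathbb E_\nu[\tilde ha^2]$. By Cauchy–Schwarz, $(\mathcal Ka)^2\le\frac12\mathcal K(a^2)$, whose mean is at most $\frac12\mathbb E_\nu[\tilde ha^2]$. Adding these bounds and applying (17) proves (16). ∎

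### B.2 Proof of Theorem 1

Apply Lemma 1 with $\sigma=\sigma(r)$, and substitute (5) and (15). With all functions evaluated at $r$,

$$e^{2J(\sigma)/m}\le e^{2I(X;Y_r\mid\Omega)/m}\,\frac{\Psi^2}{\sigma^2}\,\Theta,\qquad\Theta\triangleq D-\beta(\rho-rf')\bar D+\frac{\mathcal E}m .$$

In particular $\Theta>0$. By (2) and (4), $e^{-2I(X;Y_r\mid\Omega)/m}=De^{-\beta(\Gamma-f)}$. Hence

$$e^{-J(\sigma)/m}\ge\frac\sigma\Psi\sqrt{\frac{De^{-\beta(\Gamma-f)}}\Theta}.$$

As $r$ increases, $\sigma(r)$ decreases continuously from $\sigma_0$ to $0$, with $-\sigma\,d\sigma=D\Psi\,d\nu$. Lemma 2 and (14) now yield

$$\mathbb E_\nu D\ge\mathbb E_\nu\Big[D\sqrt{De^{-\beta(\Gamma-f)}/\Theta}\Big]\overset{(a)}\ge\mathbb E_\nu D+\tfrac12\mathbb E_\nu\big[D-\Theta-\beta D(\Gamma-f)\big],$$

where (a) uses $\sqrt x\ge1+\frac12\ln x$ and $\ln(D/\Theta)\ge1-\Theta/D$. All terms are integrable by Assumption 1. Rearranging gives

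$$\mathbb E_\nu[D\Gamma]\ge\mathbb E_\nu[\rho\bar D]+\mathbb E_\nu[Df]-\mathbb E_\nu[sf'\bar D]-\tfrac1n\mathbb E_\nu\mathcal E.\tag{19}$$

By (3), $\Psi(r)\bar D(r)\le2\int_r^\infty D\,d\nu$. Since $f'\ge0$ and $f(0)=0$, Tonelli's theorem gives

$$\mathbb E_\nu[sf'\bar D]=\int_0^\infty f'h\Psi\bar D\,dr\le2\theta\,\mathbb E_\nu[Df]\le\tfrac15\mathbb E_\nu[Df].$$

Substituting this and (16) into (19) proves (8). ∎

### B.3 Proof of Corollary 1

We may assume $\beta<0.01$. Suppose $\Gamma_\infty(s)\le\gamma\le1$ for all $s\ge s_0$. Choose $\Psi(s)=(s/s_0)^{-\theta}$ for $s\ge s_0$, so that $h=\theta$ there.

In (8), drop term (b), and use $\tilde h\le5\theta$ and $\bar D\ge\bar D^*$. Here $\bar D^*$ is (3) applied to $D^*$. Since $D_k\le1$ and $\Gamma_k\le\ln(1+s)$, the reverse Fatou lemma applies as $k\to\infty$. Using $D=D^*e^{\beta\Gamma}$ and $25(1+\ln2)<43$, we obtain

$$e^\beta(\gamma+43\theta)\,\mathbb E_\nu D^*\ge\mathbb E_\nu[\rho\bar D^*].$$

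Let $s_0\to\infty$. Uniformly on $[s_0,\infty)$, we have $\rho\to1$ and $\bar D^*/D^*\to2\theta/(2\theta+\beta)$. With $\theta=\sqrt\beta/10$,

$$\gamma\ge\frac{e^{-\beta}}{1+5\sqrt\beta}-4.3\sqrt\beta\ge1-\beta-9.3\sqrt\beta\ge1-10\sqrt\beta.\qquad∎$$

### B.4 Proof of Corollary 2

Here $D_k\to1$ and $\bar D_k\to1$ pointwise, because $D_k^*\le D_k\le1$. By (8), the reverse Fatou lemma and $\Gamma_\infty\le1$,

$$\mathbb E_\nu[\rho-\Gamma_\infty]\le9\,\mathbb E_\nu\tilde h.$$

Fix $0<s_1<s_2$ and put $\ell=\ln(s_2/s_1)$. Take $h=0$ below $s_1$, $h=\epsilon$ on $[s_1,s_2]$, and $h=\epsilon^2$ above $s_2$. The last piece contributes at most $5\epsilon^2$ to $\tilde h$. The middle piece contributes a function with integral $5\epsilon\ell$ against $ds/s$, and $\nu(ds)\le\epsilon\,ds/s$. Hence $\mathbb E_\nu\tilde h\le5\epsilon^2(1+\ell)$.

Since $\rho-\Gamma_\infty\ge0$ everywhere,

$$\epsilon e^{-\epsilon\ell}\int_{s_1}^{s_2}(\rho-\Gamma_\infty)\frac{ds}s\le45\epsilon^2(1+\ell).$$

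Letting $\epsilon\to0$ shows that $\Gamma_\infty=\rho$ almost everywhere. The nondecreasing function $\liminf_kR_k$ thus equals the continuous function $R_0$ almost everywhere, and therefore everywhere. ∎

## C Proof of Theorem 2

Fix $\delta$ and $d$. For $x\in[0,1)$ we have $\xi'\le(1-\delta)\xi_\beta'$, $\xi\le\xi_\beta$ and $\xi_\beta'/(1-\xi_\beta)=\beta x/(1-x)$. Hence

$$\chi(x)\triangleq\frac{(1-x)\xi'(x)}{1-\xi(x)}\le(1-\delta)\beta x\quad\text{on }[0,1].\tag{20}$$

The function $\chi$ is smooth on $[-1,1]$. We first work in the reference model (9).

### C.1 Posterior samples are nearly orthogonal

As in [23], add a weak side observation $Y_\epsilon$ of $X$. Let $\langle\cdot\rangle$ denote the posterior given $(G,\tilde S,Y_\epsilon)$. Its density on the sphere is proportional to $e^{\mathcal L(x)}$, where

$$\mathcal L(x)=-\|\tilde S-G(x)\|^2/(2\tau)+Y_\epsilon\cdot x.$$

Let $\bar x$ and $\Sigma$ be its mean and covariance. Put $x^0=X$, and draw independent posterior samples $x^1,x^2$. Given the observations, these three vectors are i.i.d. Define

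$$r_{ab}=\frac{x^a\cdot x^b}n,\quad\hat r=\frac{\|\bar x\|^2}n\in[0,1],\quad u^a=\frac{\tilde S-G(x^a)}\tau,\quad Q_{ab}=\frac{u^a\cdot u^b}m.$$

By (12), $\frac d{d\epsilon}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|_F^2$. As $\operatorname{tr}\Sigma\le n$, we can fix $\epsilon\in[n^{-1/2},2n^{-1/2}]$ with $\mathbb E\|\Sigma\|_F^2\le n^{3/2}$. Then, for $a\ne b$,

$$\mathbb E(r_{ab}-\hat r)^2=n^{-2}\,\mathbb E\big[2\bar x^{\mathsf T}\Sigma\bar x+\|\Sigma\|_F^2\big]\le3n^{-1/4}.\tag{21}$$

Each pair $(\tilde S,u^a)$ has the law of $(\tilde S,Z/\sqrt\tau)$. So $Q_{aa}\to1/\tau$ and $\tilde S\cdot u^a/m\to1$ in $L^2$, and every $Q_{ab}$ is bounded in $L^2$. By (21) and Cauchy–Schwarz, we may replace $r_{ab}$ by $\hat r$ in the expectations below at a cost of $o(1)$.

*First identity.* Given $x^0$, the Gaussian variable $u_j^0-\tilde S_j$ is uncorrelated with $\tilde S_j$. Its covariance with $G_j(x)$ is $-\xi(x\cdot x^0/n)$. Integrate it by parts against $\langle\chi(r_{01})u_j^1\rangle$ and average over $j$:

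$$\mathbb E\Big[\chi(r_{01})\Big(Q_{01}-\frac{\tilde S\cdot u^1}m\Big)\Big]=\mathbb E\Big[\chi(r_{01})\Big(\xi(r_{01})\big(\tfrac1\tau-Q_{11}\big)+\xi(r_{02})Q_{12}\Big)\Big].$$

The three terms on the right come from differentiating $u^1_j$, the weight of $x^1$, and the normalizing constant. Replacing overlaps by $\hat r$ and using exchangeability gives

$$\mathbb E\big[\chi(\hat r)(1-\xi(\hat r))Q_{01}\big]=\mathbb E\chi(\hat r)+o(1).\tag{22}$$

*Second identity.* Let $P_x=I-xx^{\mathsf T}/n$. The tangent field $P_x\bar x$ has divergence $-(n-1)\,x\cdot\bar x/n$ on the sphere. Integrating by parts under the posterior, with $x^0$ as the sample, gives

$$(n-1)\mathbb E\hat r=\mathbb E\big[\nabla\mathcal L(x^0)\cdot P_{x^0}\bar x\big]=\sum_j\mathbb E\big[u_j^0\,P_{x^0}\nabla G_j(x^0)\cdot\bar x\big]+\mathbb E[B_\epsilon\cdot P_{x^0}\bar x].$$

The last term has absolute value at most $n\sqrt\epsilon=o(n)$.

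Given $x^0$, the Gaussian vector $P_{x^0}\nabla G_j(x^0)$ is independent of $(\tilde S_j,u_j^0)$. Its covariance with $G_j(x)$ is $\xi'(x\cdot x^0/n)P_{x^0}x/n$. Integrating it by parts yields

$$\begin{aligned}(n-1)\mathbb E\hat r&=m\,\mathbb E\big[Q_{01}\xi'(r_{01})(1-r_{01}^2-r_{12}+r_{01}r_{02})\big]+o(n)\\&=m\,\mathbb E\big[Q_{01}\xi'(\hat r)(1-\hat r)\big]+o(n)\\&\overset{(22)}=m\,\mathbb E\chi(\hat r)+o(n)\overset{(20)}\le(1-\delta)n\,\mathbb E\hat r+o(n).\end{aligned}$$

Thus $\mathbb E\hat r\to0$, and (21) gives $\kappa_n\triangleq\mathbb Er_{12}^2\to0$.

### C.2 The reference source is nearly Gaussian given $G$

Let $\langle\cdot\rangle_j$ be the posterior given only $(G_{<j},\tilde S_{<j})$. The quantity $\mathbb E\langle r_{12}^2\rangle=n^{-2}\mathbb E\|\langle xx^{\mathsf T}\rangle\|_F^2$ cannot increase when observations are removed. Hence $\mathbb E\langle r_{12}^2\rangle_j\le\kappa_n$.

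Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Given $(G,\tilde S_{<j})$, the variable $\tilde S_j$ has density $p_j(y)=\langle\varphi_\tau(y-G_j(x))\rangle_j$. The polynomial $G_j$ is independent of $\langle\cdot\rangle_j$.

The mean over $G_j$ of $\varphi_\tau(y-G_j(x^1))\varphi_\tau(y-G_j(x^2))$ is the standard bivariate normal density with correlation $\xi(r_{12})$, evaluated at $(y,y)$. Dividing by $\varphi_1(y)$ and integrating over $y$ gives $1/(1-\xi(r_{12}))$. Relative entropy is at most the chi-square divergence, and $|\xi(x)|\le x^2$ on $[-1,1]$. Therefore

$$\mathbb E\,\mathrm{KL}(p_j\|\varphi_1)\le\mathbb E\Big\langle\frac{\xi(r_{12})}{1-\xi(r_{12})}\Big\rangle_j\le\frac{\kappa_n}\tau.$$

By the chain rule, $\mathbb E\,\mathrm{KL}(P_{\tilde S\mid G}\|\mathcal N(0,I_m))=o(m)$.

### C.3 Distortion

Talagrand's inequality [24] bounds the squared quadratic transport distance to $\mathcal N(0,I_m)$ by twice the relative entropy. So $\mathbb E\|S-\tilde S\|^2=o(m)$ in Algorithm 1, and $(G,X,\tilde S)$ has exactly the reference law.

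Let $\hat x=Y_s/(1+s)$. The pair $(X,\hat x)$ is independent of $G$. Both $X\cdot\hat x/n$ and $\|\hat x\|^2/n$ tend to $\rho(s)$ in every $L^p$, uniformly in $s$. Hence

$$\tfrac1m\mathbb E\|\tilde S-G(\hat x)\|^2=1-2\,\mathbb E\xi(X\cdot\hat x/n)+\mathbb E\xi(\|\hat x\|^2/n)\to1-\xi(\rho(s)).$$

As $\delta\to0$ and $d\to\infty$, the limit tends uniformly to $1-\xi_\beta(\rho(s))=e^{-\beta R_0(s)}$. A diagonal choice proves the distortion bound. It gives $\Gamma_\infty\le\rho<1$. ∎

## D Proof of Theorem 3

*Achievability.* We use a shared random rotation, as in [25]. Pad $v$ to a unit vector $v'\in\mathbb R^{m+1}$. Draw a shared Haar orthogonal matrix $O$ and an independent chi variable $\varrho$ with $m+1$ degrees of freedom. Send the standard Gaussian vector $S=\varrho Ov'$ by the code of Theorem 2. The server computes $\hat S=\hat S_s$ without using $O$.

Multiplying $O$ on the right by an orthogonal map that fixes $v'$ preserves the law of $(O,S,\hat S)$. Hence $\mathbb E[O^{\mathsf T}\hat S]=\alpha v'$, where $\alpha=\mathbb E[S\cdot\hat S/\|S\|]$ does not depend on $v$. The first $m$ coordinates of $O^{\mathsf T}\hat S/\alpha$ form an unbiased estimate of $v$.

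Put $A=\mathbb E\|\hat S\|^2=\mathbb E[S\cdot\hat S]=(m+1)(1-\mathbb E_\nu D)$. Since $\mathbb E(\|S\|-\sqrt{m+1})^2\le2$, we have $\alpha\sqrt{m+1}\ge A-\sqrt{2A}$. For large $m$, therefore,

$$\frac1{1+\omega}\ge\frac{\alpha^2}A\ge\frac{(\sqrt A-\sqrt2)^2}{m+1}\ge\mathbb E_\nu\big[1-e^{-\beta R_0}\big]-o(1).$$

Divide by $\beta$ and let $\beta\to0$. Monotone convergence gives $\underline\eta\ge\mathbb E_\nu R_0$.

*Converse.* Apply an uplink of variance $\omega$ to $v=S/\|S\|$. This defines a code with $\mathbb E[S\cdot\hat v]=\mathbb E\|S\|\ge\sqrt{m-1}$ and $\mathbb E\|\hat v\|^2\le1+\omega$. Its optimal decoder is at least as good as the best multiple of $\hat v$, so

$$\frac{m-1}{1+\omega}\le m\,\mathbb E_\nu[1-D]\le n\,\mathbb E_\nu R.\tag{23}$$

Theorem 1, with $D\le1$ and $\bar D\ge\bar D^*$, gives $\mathbb E_\nu\Gamma\ge\mathbb E_\nu[\rho\bar D^*]-25\theta(\mathbb E_\nu\Gamma+\ln2)$. If $\mathbb E_\nu\Gamma\le1$, it follows that

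$$\mathbb E_\nu\Gamma\ge\mathbb E_\nu[\rho\bar D^*]-43\theta,$$

and this is trivial otherwise. As $\beta\to0$ we have $\bar D^*\to1$. Thus $\mathbb E_\nu R\le\mathbb E_\nu R_0+43\theta+o(1)$, uniformly over codes. With (23), this proves (11).

*Log-normal shadowing.* The standard normal hazard rate $\lambda$ is increasing, and $z\le\lambda(z)\le z+1$ for $z\ge0$. Put $z_0=2\sqrt{\ln\varsigma}$ and $\theta=\lambda(z_0)/\varsigma$. Let $\nu'$ have hazard rate $h\wedge\theta$. For large $\varsigma$ it satisfies Assumption 1.

The law $\nu'$ stochastically dominates $\nu$, so $\mathbb E_\nu R\le\mathbb E_{\nu'}R$ for every code. The two laws agree up to $z_0$ standard deviations above the mean of $\ln s$. Beyond that point, $\ln s$ has under $\nu'$ an exponential tail of rate $\theta$ and mass at most $e^{-z_0^2/2}$. Since $dR_0/d\ln s=\rho^2\le1$,

$$\mathbb E_{\nu'}R_0-\mathbb E_\nu R_0\le e^{-z_0^2/2}/\theta\le1/\varsigma.$$

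Apply the preceding bound on the mean rate to $\nu'$, and use (23). This gives $\overline\eta\le\mathbb E_\nu R_0+(43z_0+44)/\varsigma$. ∎
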